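# One-shot learning with nonlinear context and $n\asymp k\log(1+\text{degree})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a fixed number $n$ of examples permits consistent prediction as the number $d$ of contextual features grows. The outcome is linear in $k\ge2$ latent factors. Each feature has conditional mean $F(h\cdot u)$, where $h$ is the factor vector, $u$ is a random loading, and $F$ is analytic with $F'(0)\ne0$. Factors and loadings have unknown densities, and the loadings are bounded. The noise is conditionally independent with bounded variance, but is otherwise unrestricted.

In this model, some finite $n$ gives weak consistency if and only if $F$ is a rational function. If $F$ has degree $r$, the least such $n$ is of order $k\log(r+1)$. One rule attains this order without knowing $F$, using only $k$ labels; we do not claim that it is computationally efficient. By contrast, for polynomial links of degree $2k$, every rule based on inner products needs exponentially many examples in $k$. This includes principal component regression and its bias corrections.

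## 1 Introduction

Dicker and Foster [1] showed that abundant context can substitute for training examples. In their Gaussian one-factor model, a bias-corrected version of principal component regression (PCR) is weakly consistent with $n=2$ as $d\to\infty$. They asked about several factors, non-normal data and unlabeled examples. Behind these questions lies a broader one: which kinds of context make one-shot learning possible, and how many examples does each kind require?

This paper answers that question, up to a universal constant, for multi-factor models with an analytic link $F$ satisfying $F'(0)\neq0$ and noise of unrestricted shape. The answer depends only on the number of factors and on the degree of the link as a rational function. Logistic, probit and softplus links admit no finite $n$. For a rational link of degree $r$, order $k\log(r+1)$ examples are necessary even if the link is known, and sufficient even if it is unknown. This can be far below the rank of the matrix of feature means, which reaches $\binom{k+r}{k}$ for polynomial links. We prove that no correction of PCR closes the gap.

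Principal components with fixed $n$ and diverging $d$ are studied in [2, 3, 4]. Prediction by PCR and corrected PCR is studied in [5, 6]. These works concern linear models. Nonlinear factor analysis is surveyed in [7], and recovery of a latent subspace through unknown links, from noiseless data, is treated in [8]. Noise is the essential difficulty here: without it, a known invertible link could simply be undone.

If features are viewed as observations, our model is an incidental parameter problem [9]. The closest results of that kind concern binary panels. Rasch [10] eliminated the incidental parameter for the logistic link, and Chamberlain [11] proved a converse for two periods. Davezies, D'Haultfœuille and Mugnier [12] found further links that work in longer panels. In those models the covariates are observed and the incidental parameter is an additive scalar. Here both arguments of $h\cdot u$ are hidden vectors, and the link may be unknown.

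Our starting point, looking for moment identities that hold for every loading, is Bonhomme's functional differencing [13]. The main new step is a rigidity theorem: the identities among $O(k\log(r+1))$ generic examples determine their factors up to a linear map. Three other ideas are borrowed:

- flattening a moment table into a matrix, as in latent class models [14];
- counting parameters against generic experiments [15];
- obtaining common denominators from slow growth, as in the theory of Ore domains [16].

## 2 Statistical setting

Put $m=n+1$, and let example $m$ be the new one. Fix $R\in(0,\infty]$ and a nonconstant real analytic function $F$ on $(-R,R)$. The factors $h_1,\dots,h_m$ are iid with a density on $\{h\in\mathbb R^k:\|h\|<R\}$. Independently, the loadings $u_1,\dots,u_d$ are iid from a law $\mu$ with a density on the closed unit ball $U\subset\mathbb R^k$. The model is

$$y_i=\theta\cdot h_i+\xi_i,\qquad E(x_{ij}\mid h_i,u_j)=F(h_i\cdot u_j).\tag{1}$$

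Given all factors and loadings, the $x_{ij}$ are independent. The conditional law of $x_{ij}$ depends only on $(h_i,u_j)$, and its variance is bounded in $u_j$ for each $h_i$. Thus the features may be binary, counts or heteroskedastic measurements. The $\xi_i$ are independent of each other and of everything else, with mean zero and variance $\sigma^2$. Taking $F(t)=t$ with Gaussian factors and noise gives a random-loading version of the $k$-factor model proposed in [1].

A rule $\hat y$ observes $x_1,\dots,x_m\in\mathbb R^d$ and $y_1,\dots,y_n$. As in [1], it is *weakly consistent* if $\hat y-y_m\to0$ in probability when $n$ is fixed, $d\to\infty$ and $\sigma\to0$. Let $n^*(F,k)$ be the least $n$ for which some rule, possibly depending on $F$, is weakly consistent for every $\theta$, every pair of densities and every noise law.

If $F$ is rational, $\deg F$ is the larger of the degrees of its numerator and denominator in lowest terms. Otherwise $\deg F=\infty$. Let $\mathcal F_r$ be the set of real rational functions of degree at most $r$ that are regular at $0$ and satisfy $F'(0)\ne0$. Write $H$ for the $m\times k$ matrix with rows $h_i$, and $F_h(u)=F(h\cdot u)$.

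## 3 Regression on multilinear relations

The vector of noiseless outcomes lies in the column space $\operatorname{col}(H)$, so it is enough to estimate this space. For $A\subset\{1,\dots,m\}$, put

$$b_A=\prod_{i\in A}F_{h_i},\qquad M_A=\int b_A\,d\mu,\qquad \hat M_A=\frac1d\sum_{j=1}^d\prod_{i\in A}x_{ij}.$$

No example is repeated within a product. Hence, conditionally on $H$ and for every noise law,

$$\hat M_A-M_A=O_P(d^{-1/2}).\tag{2}$$

For a multilinear polynomial $P=\sum_{A\subset T}p_A\prod_{i\in A}z_i$, write $P[H,F]=\sum_Ap_Ab_A$. The *relation space* of $T$ is

$$I_T(H,F)=\{P:\ P[H,F]=0\text{ identically in }u\}.$$

Let $q=\lfloor m/2\rfloor$. For each set $T$ of size $q$, fix a disjoint set $T'$ of size $q$, and define the matrix $\Gamma_T=(M_{A\cup B})_{A\subset T,\,B\subset T'}$. Let $\Pi(H,F)$ be the list of orthogonal projectors onto the spaces $I_T(H,F)$, $|T|=q$.

**Proposition 1.** *For every $\mu$ with a density and almost every $H$, the left kernel of $\Gamma_T$ is $I_T(H,F)$.*

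Call $(H,F)\in\mathbb R^{m\times k}\times\mathcal F_r$ *rigid* if $H$ has rank $k$ and every $(H',\tilde F)\in\mathbb R^{m\times k}\times\mathcal F_r$ with the same $\Pi$ has $\operatorname{col}(H')=\operatorname{col}(H)$. On lists arising from rigid pairs, the map $w:\Pi(H,F)\mapsto\operatorname{col}(H)$ is well defined.

Identify subspaces with their projectors. Then $w$ is semialgebraic, so its domain is a finite union of manifolds on which $w$ is smooth. In particular, the domain is a union of compact sets $C_1,C_2,\dots$ on each of which $w$ is Lipschitz. Fix such a sequence, depending only on $m,k,r$.

The rule $\hat y_{rel}$ has three steps.

1. Form the matrices $\hat\Gamma_T$ from the $\hat M_A$. Let $\hat\Pi$ list the projectors onto their left singular vectors with singular value at most $d^{-1/4}$.
2. Take the first $C_j$ within distance $d^{-1/4}$ of $\hat\Pi$. Apply $w$ to a point of $C_j$ nearest to $\hat\Pi$, and call the result $\hat W$.
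3. Find the vector in $\hat W$ whose first $k$ coordinates are $y_1,\dots,y_k$, and return its last coordinate.

If no such $C_j$ exists, or Step 3 has no unique solution, return $0$.

## 4 Weak consistency

### 4.1 A two-example illustration

Let $k=1$ and $F(t)=t/(1+t)$. Since $F/(1-F)=t$, the polynomial

$$h_2z_1(1-z_2)-h_1z_2(1-z_1)$$

is a relation. Integrating it gives $h_2/h_1=(M_{2}-M_{12})/(M_{1}-M_{12})$ whenever the denominator is nonzero. This is Rasch's identity.

For a general rational link, relations exist by counting. A set of $s$ examples yields $2^s$ products $b_A$. After denominators are cleared, they lie in a space of dimension $\binom{sr+k}{k}$. So relations appear by the time $s$ is of order $k\log(r+1)$. The count does not show that the relations determine $H$, especially as the unknown link can have far more parameters than $H$ does.

### 4.2 Rigidity and consistency

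**Proposition 2.** *Let $k\ge2$, $F\in\mathcal F_r$ and $n\ge170\,k\log_2(r+1)$. Then $(H,F)$ is rigid for almost every $H$.*

**Theorem 1.** *Let $k\ge2$ and $n\ge170\,k\log_2(r+1)$. In every instance of model (1) with $F\in\mathcal F_r$,*

$$\hat y_{rel}-y_m=O_P(d^{-1/2}+\sigma).$$

*The rule depends only on $n,k,r$, and uses no labels other than $y_1,\dots,y_k$.*

The implied constant depends on the instance. Proposition 2 is proved in Appendix A. Proposition 1 and Theorem 1 are proved in Appendix B.

## 5 The number of examples required

The lower bound needs only two-valued features. Suppose that $\alpha<F(h\cdot u)<\beta$ for all $u\in U$, almost surely in $h$. This can always be arranged by supporting the factors in a small ball. There is then exactly one law on $\{\alpha,\beta\}$ with the mean required by (1).

**Theorem 2.** *Fix $F$, $\theta\ne0$, a factor density and two-valued features as above. Suppose that either*

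(a) *$F$ is not rational, and $k,n\ge1$ are arbitrary; or*

(b) *$\deg F=r<\infty$ and $n\le(k-1)\lceil\log_2(r+1)\rceil$.*

*There is a prior on loading laws, all with density between $1/2$ and $3/2$ relative to the uniform law on $U$, under which*

$$\lim_{\varepsilon\downarrow0}\ \sup_{d,\,\sigma,\,\hat y}\ P\{|\hat y-y_m|\le\varepsilon\}=0.\tag{3}$$

*This remains true if the rule is told $F$, $\theta$ and $h_1,\dots,h_n$.*

The proof is in Appendix C. A rule that is weakly consistent for every $\mu$ would make the probability in (3) tend to one for each $\varepsilon$, by dominated convergence. Theorems 1 and 2 therefore give the main result.

**Corollary 1.** *Let $k\ge2$, and let $F$ be analytic with $F'(0)\ne0$. Then $n^*(F,k)<\infty$ if and only if $F$ is rational. If $\deg F=r<\infty$, then*

$$(k-1)\lceil\log_2(r+1)\rceil<n^*(F,k)\le\lceil170\,k\log_2(r+1)\rceil .$$

Thus knowing the link, or labeling more than $k$ examples, reduces the number of examples needed by at most a constant factor.

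## 6 Comparison with principal component regression

An *inner product rule* uses the features only through the Gram matrix $(x_i\cdot x_{i'})_{i,i'\le m}$. Examples include PCR, the bias-corrected rule of [1], ridge regression, and kernel methods with radial or dot-product kernels.

**Theorem 3.** *Let $k\ge2$, let $F$ be a polynomial of degree $r\ge2$, and put $p=\lfloor r/2\rfloor$. Take $\theta\neq0$ and two-valued features with $\alpha=-\beta$. If*

$$(p+1)\binom n2<\binom{p+k-1}{p},\tag{4}$$

*then (3) holds with the supremum restricted to inner product rules.*

The proof is in Appendix D. For $r=2k$, a weakly consistent inner product rule must therefore have $n\ge2^k/(2k)$. The rule $\hat y_{rel}$ needs only $O(k\log k)$ examples.

## 7 Discussion

Under the assumptions of Corollary 1, the phenomenon found in [1] survives unrestricted noise exactly when the link is rational. Several questions remain.

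The constant $170$ has not been optimized. The rule uses exponentially many moments in $n$, and we have no efficient implementation of Step 2. We also have no uniform bound on the number of features needed for a given accuracy. The lower bounds concern vanishing error, so they leave room for accurate approximate prediction with non-rational links.

Some condition like $F'(0)\ne0$ is needed, since an even link hides the sign of each $h_i$. Theorem 1 does not cover $k=1$. In that case, replacing $h_i$ by $1/h_i$ and $F(t)$ by $F(1/t)$ preserves all relations.

## References

[1] L. H. Dicker and D. P. Foster. One-shot learning and big data with $n=2$. *NIPS*, 2013.

[2] P. Hall, J. S. Marron and A. Neeman. Geometric representation of high dimension, low sample size data. *JRSS B*, 2005.

[3] S. Jung and J. S. Marron. PCA consistency in high dimension, low sample size context. *Ann. Statist.*, 2009.

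[4] A. Bernstein et al. Principal component error in high-dimensional factor models. arXiv:2609.20550, 2026.

[5] X. Bing, F. Bunea, S. Strimas-Mackey and M. Wegkamp. Prediction under latent factor regression. *JMLR*, 2021.

[6] P. Zhao. De-floored principal component regression. arXiv:2607.16638, 2026.

[7] I. Yalcin and Y. Amemiya. Nonlinear factor analysis as a statistical method. *Statist. Sci.*, 2001.

[8] Q. Lyu and X. Fu. Provable subspace identification under post-nonlinear mixtures. *NeurIPS*, 2022.

[9] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

[10] G. Rasch. *Probabilistic Models for Some Intelligence and Attainment Tests*. 1960.

[11] G. Chamberlain. Binary response models for panel data: identification and information. *Econometrica*, 2010.

[12] L. Davezies, X. D'Haultfœuille and M. Mugnier. Fixed effects binary choice models with three or more periods. arXiv:2009.08108.

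[13] S. Bonhomme. Functional differencing. *Econometrica*, 2012.

[14] E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.

[15] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

[16] A. V. Jategaonkar. Ore domains and free algebras. *Bull. London Math. Soc.*, 1969.

[17] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[18] F. Spitzer. *Principles of Random Walk*, 2nd ed. Springer, 1976.

# Supplementary material

Let $D(s)$ be the maximum, over $h_1,\dots,h_s\in\mathbb R^k$, of the dimension of the span of the $2^s$ products $b_A$, viewed as germs at $u=0$. Their Taylor coefficients are polynomials in the $h_i$. Hence the maximum is attained almost everywhere.

We use four standard facts about semialgebraic sets [17].

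- Sets defined by polynomial conditions and real quantifiers are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- The domain of a semialgebraic map is a finite union of connected smooth submanifolds on which the map is smooth.
- In a semialgebraic family with an $a$-dimensional parameter set, the union of the members of dimension at most $b$ is semialgebraic, of dimension at most $a+b$.

An element of $\mathcal F_r$ is determined by its Taylor coefficients of orders $0,\dots,2r$. This identifies $\mathcal F_r$ with a semialgebraic set. Clearing denominators shows that $P[H,F]=0$ is a semialgebraic condition on $(P,H,F)$. So is rigidity.

## Appendix A: Proof of Proposition 2

The plan is to turn agreement of relations into a partially defined field homomorphism, and then to show that this map comes from a linear change of factors. Let $K=\mathbb R(u)$ be the field of rational functions of $u\in\mathbb R^k$.

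**Lemma A1.** *There is an $s$ with $k\le s\le13k\log_2(r+1)$ and $\eta:=D(s+1)-D(s)<D(s)/3$.*

*Proof.* Since $D(s)\le\binom{sr+k}{k}$, there is a least $s$ with $D(s+1)<\frac43D(s)$. Taking coordinate vectors for the $h_i$ shows that $D(j)=2^j$ for $j\le k$, so $s\ge k$.

Minimality gives $(4/3)^s\le D(s)\le\{e(sr+k)/k\}^k$. With $x=s/k$,

$$x\ln\tfrac43\le1+\ln r+\ln(x+1)\le\ln r+\ln12+\tfrac{x+1}{12}.$$

Thus $x\le12.6+3.4\log_2r\le13\log_2(r+1)$. ∎

We have $m\ge13s+1$ and $q\ge3s$. Fix disjoint sets $S_1,S_2,S_3$ of size $s$, with union $S$. Let $V_j\subset K$ be the span of the $b_A$ with $A\subset S_j$. After discarding a null set, assume that

- $\dim V_j=D:=D(s)$ for each $j$;
- every $k$ of the $h_i$ are linearly independent;
- every $k+1$ of the $h_i$ are affinely independent.

One more null set is discarded in Lemma A5.

Let $(H',\tilde F)$ have the same $\Pi$ as $(H,F)$. Their relation spaces then agree on every set of size at most $3s$.

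For $g\in K$, let $\delta(g)$ be the maximum over $j$ of the rank of the map $V_j\to K/V_j$, $v\mapsto gv$. Call $g$ *visible* if $\delta(g)<D$. For each $j$, a visible $g$ has a representation $g=P[H,F]/Q[H,F]$, with $P,Q$ multilinear in the variables of $S_j$. Define

$$\Psi(g)=P[H',\tilde F]/Q[H',\tilde F].$$

The denominator is nonzero because the relation spaces agree.

**Lemma A2.**

(a) *Constants have $\delta=0$. Both $\delta(g+g')$ and $\delta(gg')$ are at most $\delta(g)+\delta(g')$. Also $\delta(F_h)\le\eta$ for all $h\in\mathbb R^k$.*

(b) *$\Psi$ is well defined, fixes constants and vanishes only at $0$. It respects a sum or product whenever both operands and the result are visible. Moreover, $\Psi(F_{h_i})=\tilde F_{h_i'}$ for all $i$.*

(c) *If $g_\nu\to g\in K$ almost everywhere and $\delta(g_\nu)\le c<D$, then $\delta(g)\le c$, and $\Psi(g_\nu)\to\Psi(g)$ almost everywhere along a subsequence.*

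*Proof.* (a) The bound for sums is subadditivity of rank. For products, the conditions $g'v\in V_j$ and $g(g'v)\in V_j$ cut out a subspace of codimension at most $\delta(g')+\delta(g)$. Finally, $\dim(V_j+F_hV_j)\le D(s+1)$.

(b) Two representations of $g$ on different blocks give the multilinear relation $P_1Q_2-P_2Q_1$. It also holds for $(H',\tilde F)$, so they give the same value of $\Psi$. Two representations on one block can each be compared with one on another block. Clearly $\Psi$ fixes constants, and $P[H',\tilde F]=0$ exactly when $P[H,F]=0$.

If $g_1+g_2=g_3$ or $g_1g_2=g_3$, represent $g_j$ on $S_j$. Clearing denominators gives a multilinear relation on $S$, which transfers to $(H',\tilde F)$. For the last claim, represent $F_{h_i}$ on a block not containing $i$ and transfer the relation $Qz_i-P$.

(c) If a sequence in $V_j$ converges almost everywhere, it converges in $V_j$, as evaluation at $D$ suitable points shows. Choose subspaces $L_\nu\subset V_j$ of codimension $\lfloor c\rfloor$ with $g_\nu L_\nu\subset V_j$. Along a subsequence, $L_\nu\to L$.

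For $v\in L$, take $v_\nu\in L_\nu$ tending to $v$. Then $g_\nu v_\nu\to gv$, so $gv\in V_j$. This proves $\delta(g)\le c$. Taking $v\ne0$ gives representations of $g_\nu$ whose coefficients, in a fixed basis of products, converge to those of a representation of $g$. The second claim follows. ∎

For every $h$, the equation $vF_h=v'$ has a nonzero solution $(v,v')\in V_1^2$. After denominators are cleared, it is a linear system with coefficients polynomial in $h$. It therefore has a nonzero solution that is polynomial in $h$.

This gives multilinear polynomials $P_h,Q_h$ on $S_1$, depending polynomially on $h$, with $Q_h[H,F]F_h=P_h[H,F]$. The set $O=\{h:Q_h[H,F]\ne0\}$ is nonempty and Zariski open. These objects depend only on $F$ and the rows of $H$ in $S_1$. Put

$$G(h,u)=\frac{P_h[H',\tilde F](u)}{Q_h[H',\tilde F](u)}.$$

This function is rational in $(h,u)$, and $G(h,\cdot)=\Psi(F_h)$ for $h\in O$. Let $\partial_a$ denote differentiation in $h$ in the direction $a$.

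**Lemma A3.** *There is a $\psi\in K^k$ with components linearly independent over $\mathbb R$, and for each $h\in O$ a nonzero $\gamma_h\in K$, such that*

$$\partial_aG(h,\cdot)=\gamma_h\,(a\cdot\psi)\qquad\text{for all }a\in\mathbb R^k.\tag{5}$$

*Proof.* The linear form $a\cdot u$ is the limit of $\{F_{\varepsilon a}-F(0)\}/\{\varepsilon F'(0)\}$. Hence $\delta(a\cdot u)\le\eta$. By Lemma A2(b), $\Psi(a\cdot u)=a\cdot\psi$ for some $\psi$ with independent components.

Apply Lemma A2(c) to $(F_{h+\varepsilon a}-F_h)/\varepsilon$. It shows that $g_a=(a\cdot u)F'(h\cdot u)$ satisfies $\delta(g_a)\le2\eta$ and $\Psi(g_a)=\partial_aG(h,\cdot)$. The function $(b\cdot u)g_a=(a\cdot u)g_b$ has $\delta\le3\eta<D$. Applying $\Psi$ to it gives

$$(b\cdot\psi)\,\partial_aG=(a\cdot\psi)\,\partial_bG.$$

This is (5). We have $\gamma_h\ne0$ because $g_a\ne0$ for $a\ne0$. ∎

Let $\Omega$ be the semialgebraic set of all pairs $\omega=(H'_S,\tilde F)\in\mathbb R^{3s\times k}\times\mathcal F_r$ whose relation space on $S$ is $I_S(H,F)$. The next lemma shows that the unknown link contributes at most $s$ parameters, however large $r$ is.

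**Lemma A4.** $\dim\Omega\le(3k+1)s$.

*Proof.* It suffices to show that, for fixed $H'_S$, the admissible links form a set of dimension at most $s$. Suppose not. Then they contain a smooth $(s+1)$-parameter family whose derivatives $g_0,\dots,g_s$ at some parameter value are linearly independent. By semialgebraic selection, we may take the numerators and denominators in this family to vary smoothly. The $g_l$ are rational functions regular at $0$. After a change of basis,

$$g_l(t)=t^{e_l}+O(t^{e_l+1}),\qquad e_0<\dots<e_s.$$

For each $i\in S\setminus S_1$ there is a relation $Qz_i-P$, with $P,Q$ on $S_1$ and $Q$ not itself a relation. Differentiate it along the family. The result expresses $g_l(h_i'\cdot u)$ as a $K$-linear combination of the $g_l(h_j'\cdot u)$, $j\in S_1$, with coefficients that do not depend on $l$. So the $(s+1)\times3s$ matrix $\big(g_l(h_i'\cdot u)\big)$ has rank at most $s$ over $K$.

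The $h_i'$, $i\in S$, are distinct and nonzero, since neither $z_i-z_j$ nor $z_i-\text{constant}$ is a relation. We can therefore choose $v\in\mathbb R^k$ so that at least $\lceil3s/2\rceil\ge s+1$ of the numbers $c_i=h_i'\cdot v$ are positive and distinct. At $u=\tau v$, the minor on $s+1$ of these columns is

$$\tau^{e_0+\dots+e_s}\{\det(c_i^{e_l})+o(1)\},\qquad\tau\to0.$$

By Descartes' rule of signs, a nonzero polynomial with at most $s+1$ terms has at most $s$ positive roots. Hence $\det(c_i^{e_l})\ne0$, a contradiction. ∎

For $\omega\in\Omega$, define

$$N(\omega)=\{h\in O:\ G(h,\cdot)=\tilde F_{h'}\text{ for some }h'\in\mathbb R^k\}.$$

This semialgebraic family depends only on $F$ and $H_S$.

**Lemma A5.** *For almost every $H$, every $(H',\tilde F)$ with the same $\Pi$ satisfies $\dim N(H'_S,\tilde F)\ge\lceil k/2\rceil+1$.*

*Proof.* Fix $H_S$. There are $L=m-3s>10s$ other rows, and almost surely they all lie in $O$. By Lemma A2(b), they then all lie in $N(H'_S,\tilde F)$.

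Consider the union of the sets $N(\omega)^L$ over those $\omega$ with $\dim N(\omega)\le\lceil k/2\rceil$. By Lemma A4, its dimension is at most $(3k+1)s+L\lceil k/2\rceil$. This is less than $Lk$, because $10\lfloor k/2\rfloor\ge3k+1$ for $k\ge2$. So the union is a null set. The set of $H$ violating the lemma is semialgebraic once the polynomials $P_h,Q_h$ are selected semialgebraically, and Fubini's theorem applies. ∎

**Lemma A6.** *There are $\chi\in K^k$, with components linearly independent over $\mathbb R$, and $\kappa\in\mathbb R$ such that*

$$\Psi(F_h)=\tilde F(h\cdot\chi+\kappa)\qquad\text{for all }h\in\mathbb R^k.\tag{6}$$

*The span of the components of $\chi$ contains two independent linear forms in $u$.*

*Proof.* By Lemma A5 and semialgebraic selection, there is a connected manifold $N_0\subset O$ of dimension at least $\lceil k/2\rceil+1$, and a smooth map $\varphi:N_0\to\mathbb R^k$, with $G(h,u)=\tilde F(\varphi(h)\cdot u)$ on $N_0$. Differentiate along a tangent vector $a$ and use (5). This gives

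$$(\partial_a\varphi(h))\cdot u=\lambda_h\,(a\cdot\psi),\qquad\lambda_h=\frac{\gamma_h}{\tilde F'(\varphi(h)\cdot u)}\in K\setminus\{0\}.\tag{7}$$

*The factor $\lambda_h$ does not depend on $h$.* The tangent spaces at any two points $h,\bar h\in N_0$ share two independent vectors $a,b$. Let $\ell_a,\ell_b$ and $\bar\ell_a,\bar\ell_b$ be the corresponding left sides of (7). Each pair consists of independent linear forms, and $\ell_a\bar\ell_b=\ell_b\bar\ell_a$. By unique factorization, $\bar\ell_a/\ell_a$ is constant.

Thus $\lambda_h=c(h)\lambda$ for a fixed $\lambda\in K$ and a nonvanishing real function $c$, which is smooth by (7). Put $\chi=\lambda\psi$. For each $u$ at which $\chi$ is regular, (7) becomes an identity of one-forms on $N_0$:

$$\mathrm d(\varphi(h)\cdot u)=c(h)\,\mathrm d(h\cdot\chi(u)).$$

Hence $\mathrm dc\wedge\mathrm d(h\cdot\chi(u))=0$. The vectors $\chi(u)$ span $\mathbb R^k$ and $\dim N_0\ge2$, so $\mathrm dc=0$.

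Absorb $c$ into $\chi$. Then, for some $\kappa\in K$,

$$\varphi(h)\cdot u=h\cdot\chi(u)+\kappa(u),\qquad h\in N_0.$$

The last assertion of the lemma now follows from (7).

*Extension to all $h$.* Fix $h^0\in N_0$. For generic $u$, the functions $G(h,u)$ and $\tilde F(h\cdot\chi(u)+\kappa(u))$ are regular for $h$ near $h^0$, and $\chi(u)$ is not normal to $N_0$ at $h^0$. Both functions are locally constant on hyperplanes orthogonal to $\chi(u)$; for $G$ this is (5). They agree on $N_0$, which meets every nearby such hyperplane. So they agree near $h^0$, and hence as rational functions of $(h,u)$.

Lemma A2(c) extends the identity $\Psi(F_h)=\tilde F(h\cdot\chi+\kappa)$ from generic $h$ to all $h$. At $h=0$ it reads $\tilde F(\kappa)=F(0)$, so $\kappa$ is constant. ∎

*Proof of Proposition 2.* Put $\ell_i=h_i'\cdot u$, a nonzero linear form, and $g_i=h_i\cdot\chi+\kappa$. By (6) and Lemma A2(b),

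$$\tilde F(g_i)=\tilde F(\ell_i).$$

In particular, $g_i$ is nonconstant. Differentiating along directions in $\ker\ell_i$ shows that $g_i=\rho_i(\ell_i)$ for a real rational function $\rho_i$. Then $\tilde F\circ\rho_i=\tilde F$, so $\rho_i$ has degree one.

Suppose that some $\rho_i$ is not affine. Then $\chi$ has a pole along a hyperplane $\{\ell_i=\text{constant}\}$. Any $k$ of the functions $g_j-\kappa$ determine $\chi$ linearly, so all but at most $k-1$ of them have this pole. For those $j$, the form $\ell_j$ is proportional to $\ell_i$. There are at least $k$ such indices, so $\chi$ is a function of $\ell_i$ alone. This contradicts the last assertion of Lemma A6. Hence every $\rho_i$ is affine, and so is $\chi$.

The real affine maps preserving a nonconstant rational function form a finite group. This group consists of the identity and at most one reflection $t\mapsto c-t$. Here $c\ne0$, because $\tilde F'(0)\ne0$. So $\rho_i$ is determined by $\rho_i(0)$, which takes at most two values.

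Now $\rho_i(0)=h_i\cdot\chi(0)+\kappa$, and at least $k+1$ indices share one value. Affine independence gives $\chi(0)=0$. Thus all the $\rho_i$ coincide, and $\chi(u)=Bu$ for a matrix $B$. The components of $\chi$ are independent, so $B$ is invertible. Therefore $H'=\pm HB$. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The entries of $\Gamma_T$ are $\int b_Ab_B\,d\mu$, so its left kernel contains $I_T(H,F)$. This space has codimension $D(q)$ for almost every $H$.

Choose rows in $T$ attaining $D(q)$, and let the rows in $T'$ be copies of them. Then $\Gamma_T$ is the Gram matrix of the $b_A$ in $L^2(\mu)$. It has rank $D(q)$, because a nonzero analytic function cannot vanish $\mu$-almost everywhere.

The minors of $\Gamma_T$ are analytic in $H$ on a connected domain. So the rank is at least $D(q)$ almost everywhere, and the left kernel equals $I_T(H,F)$. ∎

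*Proof of Theorem 1.* Condition on an $H$ for which Propositions 1 and 2 hold and $h_1,\dots,h_k$ are independent. Write $\Pi=\Pi(H,F)$.

By (2), $\hat\Gamma_T-\Gamma_T=O_P(d^{-1/2})$. With probability tending to one, the threshold in Step 1 separates the perturbed zero singular values from the others. Spectral projectors are Lipschitz across a fixed gap, so $\hat\Pi-\Pi=O_P(d^{-1/2})$.

Let $j_0$ be the first index with $\Pi\in C_{j_0}$. The earlier sets are at positive distance from $\Pi$, so Step 2 selects $j_0$ with probability tending to one. The selected point is then within $2\|\hat\Pi-\Pi\|$ of $\Pi$. Since $w$ is Lipschitz on $C_{j_0}$, the space $\hat W$ is within $O_P(d^{-1/2})$ of $\operatorname{col}(H)$.

The output of Step 3 is a smooth function of the subspace and the labels near $(\operatorname{col}(H),\theta\cdot h_1,\dots,\theta\cdot h_k)$. At that point it equals $\theta\cdot h_m$. This proves the bound conditionally on almost every $H$, and hence unconditionally. ∎

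## Appendix C: Proof of Theorem 2

An affine change of the features and of $F$ preserves $\deg F$, so assume that $x_{ij}\in\{-1,1\}$.

Let $f_1,f_2,\dots$ be the nonconstant monomials in $u$, centered under the uniform law on $U$ and scaled so that $|f_l|\le1$. The prior gives $\mu$ the relative density

$$1+\sum_{l\ge1}2^{-l-1}\zeta_lf_l,$$

where the $\zeta_l$ are iid uniform on $[-1,1]$.

**Lemma C1.** *Let $\mathcal A$ be a family of nonempty subsets of $\{1,\dots,m\}$. Suppose that $1$ and the $b_A$, $A\in\mathcal A$, are linearly independent for almost every $H$. Then (3) holds over all randomized rules that use the features only through $Z=(d\hat M_A)_{A\in\mathcal A}$, even if they are told $h_1,\dots,h_n$.*

*Proof.* Let $J=|\mathcal A|$ and $M=(M_A)_{A\in\mathcal A}$. Fix an $H$ with the stated independence. Constants below may depend on $H$, but not on $\mu$ or $d$.

The vectors $(\int_U b_Af_l\,du)_{A\in\mathcal A}$, $l\ge1$, span $\mathbb R^J$. Otherwise a nontrivial combination of the $b_A$ would be orthogonal to all centered polynomials, and hence constant. Conditioning on all but $J$ suitable $\zeta_l$ therefore shows that $M$ has a bounded density.

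Given $\mu$, the vector $Z$ is a sum of $d$ iid vectors in $\{-1,1\}^J$. Each sign pattern of $(x_{1j},\dots,x_{mj})$ has probability bounded below. So the law of a pattern is a mixture that gives a fixed positive weight to the uniform law. Under the uniform law, a summand has mean zero and identity covariance.

A random walk on $\mathbb Z^J$ with a fixed step law of nonsingular covariance has point probabilities $O((1+t)^{-J/2})$ after $t$ steps [18, §7]. Condition on which summands are uniform, and on the values of the others. Since the number of uniform summands is binomial, we obtain

$$\sup_zP(Z=z\mid H,\mu)\le Cd^{-J/2}.$$

Now split the sum into two nearly equal halves. If $Z=z$, one half deviates from its mean by at least $\|z-dM\|/2$. Apply Hoeffding's inequality to that half and the last bound to the other:

$$P(Z=z\mid H,\mu)\le Cd^{-J/2}\exp\{-cd\,\|z/d-M\|^2\}.$$

Integrating against the bounded density of $M$ gives

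$$C(H):=\sup_{d,z}\,(d+1)^JP(Z=z\mid H)<\infty.$$

The statistic $Z$ takes at most $(d+1)^J$ values. For each fixed value, the prediction is a function of the training factors, the training labels and the rule's randomness. All of these are independent of $y_m$. Summing over the values of $Z$ gives, for any $c_0>0$,

$$P\{|\hat y-y_m|\le\varepsilon\}\le P\{C(H)>c_0\}+c_0\sup_tP\{|\theta\cdot h_m-t|\le\varepsilon\}.$$

The variable $\theta\cdot h_m$ has a density. Let $\varepsilon\to0$ and then $c_0\to\infty$. ∎

**Lemma C2.** *If $F$ is not rational, then $D(j)=2^j$ for all $j$. If $\deg F=r<\infty$, then $D(j)=2^j$ for $j\le(k-1)\lceil\log_2(r+1)\rceil+1$.*

*Proof.* Suppose first that $F$ is not rational. Restrict $u$ to a line through $0$, with coordinate $t$. Let $V$ be the span of the products constructed so far, and choose a basis $v_l(t)=t^{e_l}+O(t^{e_l+1})$ with distinct $e_l$.

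As $a\to\infty$, the Taylor coefficients in $z$ of $a^{e_l}v_l(z/a)$ and $a^{e_l}v_l(z/a)F(z)$ tend to those of $z^{e_l}$ and $z^{e_l}F(z)$. The limiting functions are independent because $F$ is not rational. So adjoining $F(at)$ doubles the dimension for large $a$. Induction proves the first claim.

Now let $\deg F=r$. Suppose that $V$ is a space of rational functions of $t$ with dimension $2^j\le r$. Choose a regular point $t_0$ at which its Wronskian is nonzero. Then $V$ has a basis with vanishing orders $0,\dots,2^j-1$ at $t_0$. The functions $z^l$ and $z^lF(z)$, $l<2^j$, are independent because $\deg F\ge2^j$. The same rescaling shows that adjoining $F(a(t-t_0))$ doubles the dimension for large $a$.

This produces $\lfloor\log_2r\rfloor+1=\lceil\log_2(r+1)\rceil$ functions $F(a_jt+c_j)$ with independent products. Writing $u^{(l)}$ for the coordinates of $u$, take the functions

$$F(a_ju^{(l)}+c_ju^{(k)})\quad(l<k),\qquad\text{and}\qquad F(u^{(k)}).$$

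A relation among them has the form $P+zQ$, where $z$ stands for the last function. On the slice $u^{(k)}=c$, the products of the other functions are tensor products of univariate families. They are independent for $c=1$, and hence for $c$ near $1$. So $P+F(c)Q=0$ for all such $c$ at which $F$ is finite. Since $F$ is nonconstant, $P=Q=0$. ∎

*Proof of Theorem 2.* Let $\mathcal A$ consist of all nonempty subsets. Lemma C2 verifies the hypothesis of Lemma C1. By Fourier inversion on $\{-1,1\}^m$, the statistic $Z$ determines how often each sign pattern occurs among the features. Given these counts, the order of the features is uniform and independent of the factors and outcomes. So every rule is equivalent to a randomized rule based on $Z$, and Lemma C1 applies. ∎

## Appendix D: Proof of Theorem 3

Rescale so that $x_{ij}\in\{-1,1\}$. The Gram matrix then has constant diagonal, and its other entries form the statistic $Z$ for the family of all pairs. By Lemma C1, it suffices to show that $1$ and the $F_{h_i}F_{h_j}$, $i<j$, are independent for almost every $H$. We construct a linear functional that vanishes on all of them except $F_{h_1}F_{h_2}$. The other pairs follow by symmetry.

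Forms of degree $p$ on $\mathbb R^k$ make up a space of dimension $\binom{p+k-1}{p}$. Vanishing on a two-dimensional subspace imposes $p+1$ linear conditions. By (4), some nonzero form $\Phi_2$ of degree $p$ vanishes on every plane $\operatorname{span}(h_i,h_j)$ with $i<j$ and $i,j\ne2$. It can be chosen without reference to $h_2$, so $\Phi_2(h_2)\ne0$ almost surely. Define $\Phi_1$ in the same way, omitting index $1$.

The product $\Phi_1\Phi_2$ vanishes on each of the planes $\operatorname{span}(h_i,h_j)$ except $\operatorname{span}(h_1,h_2)$. Its restriction $(\Phi_1\Phi_2)(\tau_1h_1+\tau_2h_2)$ contains some monomial $\tau_1^a\tau_2^b$, with $a+b=2p\le r$. Choose linear forms $\ell_1,\ell_2$ restricting to $\tau_1,\tau_2$, and set

$$\Phi=\Phi_1\Phi_2\,\ell_1^{\,r-a}\ell_2^{\,r-b}.$$

This is a form of degree $2r$, so the operator $\Phi(\nabla_u)$ annihilates polynomials of lower degree. Applying it to $\exp\{(\tau_1h_i+\tau_2h_j)\cdot u\}$ and comparing coefficients gives

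$$\Phi(\nabla_u)\,(h_i\cdot u)^r(h_j\cdot u)^r=(r!)^2\,[\tau_1^r\tau_2^r]\,\Phi(\tau_1h_i+\tau_2h_j),$$

where the brackets extract a coefficient. The right side is nonzero exactly when $\{i,j\}=\{1,2\}$. The leading part of $F_{h_i}F_{h_j}$ is a nonzero multiple of $(h_i\cdot u)^r(h_j\cdot u)^r$, so $\Phi(\nabla_u)$ is the required functional. ∎
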